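# On a sharp gap for flatness in geodesically complete Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hadamard space $X$ is flat exactly when its quasi-inner product is affine along geodesics. We measure the failure of this property at midpoints by a constant $\nu(X)\in[0,2]$, and study it for geodesically complete spaces. If $\nu(X)\le 1$, such a space is isometric to a Hilbert space, while every value in $(1,2]$ occurs. This follows from a sharp lower bound for $\nu(X)$ in terms of the angle defect of triangles. If $\nu(X)<2$ and $X$ is separable, then $X$ is homeomorphic to $\mathbb R^n$ or to $\ell^2$. Local compactness is not assumed. Consequences for subdifferentials are derived.

**Keywords:** Hadamard space, flat space, subdifferential, gap theorem, angle defect.

**MSC(2020):** Primary: 53C23; Secondary: 49J52, 53C24, 57N20.

## 1. Introduction

Much of convex analysis in a Hilbert space depends on two facts: a subgradient defines an affine function, and subgradients can be added. In a Hadamard space, the inner product is replaced by the quasi-inner product of Berg and Nikolaev [2], from which Ahmadi Kakavandi and Amini [1] built a dual space and a subdifferential. In general, neither fact survives.

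Movahedi, Behmardi and Soleimani-damaneh [13] showed that the quasi-inner product is affine along geodesics precisely in flat spaces. They deduced that an everywhere subdifferentiable function on a flat space is convex. They also named the summation in the dual space as the main obstacle to further calculus rules. One might hope that these properties hold with a small error when the curvature is small. This leads to the following question: *how nearly affine can the quasi-inner product of a non-flat space be?*

In this paper, the question is answered for geodesically complete spaces. Let $\nu(X)$ be the least constant such that
$$\Big|\langle\overrightarrow{xm},\overrightarrow{ab}\rangle-\tfrac12\langle\overrightarrow{xy},\overrightarrow{ab}\rangle\Big|\le\frac{\nu(X)}4\,d(x,y)\,d(a,b)\tag{1.1}$$
for all $a,b,x,y\in X$, where $m$ is the midpoint of $x$ and $y$. One always has $\nu(X)\le2$. For geodesically complete $X$, we prove that $\nu(X)\le1$ forces $X$ to be isometric to a Hilbert space (Theorem 3.7). We also prove that $\nu(X)<2$ forces a separable $X$ to be homeomorphic to a Hilbert space (Theorem 3.12). Both thresholds are sharp. The common source of these results is an optimal inequality between $\nu(X)$ and the supremum of the angle defects of triangles (Theorems 3.5 and 3.6). As a consequence, in a geodesically complete space the convexity theorem of [13] either holds exactly or fails by a definite amount, however small the curvature is.

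Exactly affine functions on CAT($\kappa$) spaces were analyzed by Lytchak and Schroeder [12]. We know of no earlier quantitative form of the flatness criterion of [13]. The work closest to our topological theorem is that of Lytchak and Nagano [10] on spaces without tripods, and of Nagano [14, 15] and Cavallucci and Sambusetti [4] on recognizing $\mathbb R^n$ from the geometry at infinity. These recognition theorems concern locally compact or finite-dimensional spaces, and the locally compact case of our proof follows [10, 14]. What is new in Theorem 3.12 is that it needs no assumption on compactness, dimension or volume growth. The condition $\nu(X)<2$ was suggested by the uniform non-squareness of James [6], and finite representability is also borrowed from Banach space theory.

Notation and known results are collected in Section 2, and the main results are proved in Section 3.

## 2. Preliminaries

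A Hadamard space is a complete CAT(0) space; ours have more than one point. If $m$ is the midpoint of the segment $[x,y]$, then
$$d^2(z,m)\le\tfrac12d^2(z,x)+\tfrac12d^2(z,y)-\tfrac14d^2(x,y)\qquad(z\in X).\tag{2.1}$$
The space is *flat* if equality always holds, and *geodesically complete* if every segment extends to a line. A flat Hadamard space is isometric to a closed convex subset of a Hilbert space [9]. If it is also geodesically complete, this subset is an affine subspace, so the space is isometric to a Hilbert space.

The quasi-inner product is
$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big(d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big).$$
It satisfies $|\langle\overrightarrow{ab},\overrightarrow{xy}\rangle|\le d(a,b)d(x,y)$; see [2]. The dual space $X^*$ consists of the functions $[t\overrightarrow{ab}]:\overrightarrow{xy}\mapsto t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$, $t\in\mathbb R$. Sums are formed pointwise and need not lie in $X^*$. They are normed by $\|x^*\|=\sup_{x\ne y}\langle x^*,\overrightarrow{xy}\rangle/d(x,y)$, so that $\|[t\overrightarrow{ab}]\|=|t|\,d(a,b)$. The subdifferential of $f:X\to\mathbb R$ at $x$ is
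$$\partial f(x)=\{x^*\in X^*: f(y)-f(x)\ge\langle x^*,\overrightarrow{xy}\rangle\ \text{ for all }y\in X\}.$$

We write $\angle_p$ for the Alexandrov angle at $p$ and $\tilde\angle_p$ for the Euclidean comparison angle. For $a\neq b$, put
$$\ell_{ab}(z)=\frac{\langle\overrightarrow{ab},\overrightarrow{az}\rangle}{d(a,b)}=d(a,z)\cos\tilde\angle_a(b,z).$$
Then $\ell_{ab}(y)-\ell_{ab}(x)=\langle\overrightarrow{ab},\overrightarrow{xy}\rangle/d(a,b)$, so $\ell_{ab}$ is 1-Lipschitz. Also $\ell_{ba}=d(a,b)-\ell_{ab}$.

The boundary at infinity $\partial_\infty X$ carries the Tits angle $\angle(\xi,\eta)=\sup_p\angle_p(\xi,\eta)$, which makes it a complete CAT(1) space. The ray from $p$ to $\xi$ is denoted by $p\xi$. We use the following facts from [3, Chapters II.2, II.3 and II.9].

- **(F1)** One has $\angle_p(x,y)\le\tilde\angle_p(x,y)$, and equality implies that the triangle $pxy$ is flat. If $x'\to p$ along $[p,x]$, then $\tilde\angle_p(x',y)\to\angle_p(x,y)$.
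- **(F2)** As $x$ and $y$ go to infinity along $p\xi$ and $p\eta$, the angle $\tilde\angle_p(x,y)$ is nondecreasing and tends to $\angle(\xi,\eta)$.
- **(F3)** One has $\angle_p(q,\xi)+\angle_q(p,\xi)\le\pi$. If $\angle_p(\xi,\eta)=\angle(\xi,\eta)<\pi$, then the convex hull of $p\xi\cup p\eta$ is a flat sector.
- **(F4)** The union of the lines parallel to a given line is a product $\mathbb R\times Z$ with $Z$ a Hadamard space or a point. The completed space of directions at a point is CAT(1), and the Euclidean cone over it, the tangent cone, is a Hadamard space.

A metric space $Y$ is *finitely representable* in $X$, written $Y\prec X$, if for every finite $F\subset Y$ and $\varepsilon>0$ there are $\lambda>0$ and $\phi:F\to X$ with $|\lambda d(\phi p,\phi q)-d(p,q)|<\varepsilon$ for all $p,q\in F$. This relation is transitive. The class of spaces $Y\prec X$ is closed under rescalings and ultralimits, and it contains the tangent cones of its Hadamard members. An ultralimit of geodesically complete Hadamard spaces is again such a space. All ultralimits are taken along a fixed nonprincipal ultrafilter.

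The following results are needed only for Theorem 3.12.

- **(T1)** A locally compact, geodesically complete Hadamard space which is not a topological manifold contains an isometric copy of a compact tree other than an interval [10, Theorem 1.4]. A compact, geodesically complete CAT(1) space without three points at mutual distances at least $\pi$ is homeomorphic to a sphere [10, Theorem 1.5].
- **(T2)** Let $X$ be a proper, geodesically complete Hadamard space whose boundary is compact in the Tits angle. Then $\partial_\infty X$ is geodesically complete, and its Euclidean cone has the same dimension as $X$. All sufficiently large metric spheres about a given point are homotopy equivalent to $\partial_\infty X$. See [14, Proposition 3.4 and Theorem 4.6] and [4, Propositions 2.2 and 2.13].
- **(T3)** A Hadamard space which is a topological $n$-manifold is homeomorphic to $\mathbb R^n$ if $n\le4$ (see [11] and its references), or if $n\ge5$ and it is simply connected at infinity [8, 16].
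- **(T4)** Hadamard spaces are absolute retracts, being contractible ANRs [7]. A separable complete absolute retract $X$ is homeomorphic to $\ell^2$ if it has the following property [17]. For every open cover $\mathcal U$ of $X$ and all continuous maps $f_1,f_2,\dots$ from the Hilbert cube $Q$ to $X$, there are continuous maps $g_n$, $\mathcal U$-close to $f_n$, such that each point of $X$ has a neighborhood meeting at most one of the sets $g_n(Q)$.

## 3. Main results

We begin with the two constants to be compared.

**Definition 3.1.** The *nonlinearity constant* of a Hadamard space $X$ is
$$\nu(X)=\sup\frac{|\ell_{ab}(x)+\ell_{ab}(y)-2\ell_{ab}(m)|}{h},$$
where $a\ne b$, $x\ne y$, $m$ is the midpoint of $[x,y]$, and $h=d(x,y)/2$. The *defect* $\delta(X)$ is the supremum of $\pi-\alpha-\beta-\gamma$, where $\alpha,\beta,\gamma$ are the angles of a triangle in $X$ with distinct vertices.

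Thus $\nu(X)$ is the least constant in (1.1). We have $0\le\nu(X)\le2$ and $0\le\delta(X)\le\pi$. By [13, Theorem 3.2] and continuity, $\nu(X)=0$ if and only if $X$ is flat. The first theorem explains what $\nu(X)$ means for subdifferentials.

**Theorem 3.2.** *Let $X$ be a geodesically complete Hadamard space.*

(i) *If $f:X\to\mathbb R$ is 1-Lipschitz and $\partial f(z)\neq\emptyset$ for all $z$, then*
$$f(m)\le\tfrac12f(x)+\tfrac12f(y)+\tfrac14\nu(X)\,d(x,y)$$
*for all $x,y$ with midpoint $m$. No smaller constant works for all such $f$.*

(ii) *For every $c<\nu(X)/2$ there are convex functions $f,g$, a point $m$, and subgradients $x^*\in\partial f(m)$, $y^*\in\partial g(m)$ of norm one such that $\|x^*+y^*-z^*\|\ge c$ for all $z^*\in X^*$.*

*Proof.* Every $z^*\in X^*$ can be written as $\langle z^*,\overrightarrow{mz}\rangle=\|z^*\|(\ell_{ab}(z)-\ell_{ab}(m))$ for some $a\neq b$. On a line through $a$ and $b$, the function $\ell_{ab}$ is affine with slope one.

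(i) If $z^*\in\partial f(m)$, going to infinity along this line gives $\|z^*\|\le1$. Adding the subgradient inequalities at $x$ and $y$ gives $f(x)+f(y)-2f(m)\ge-\nu(X)h$. The functions $\ell_{ab}$ and $\ell_{ba}$ are 1-Lipschitz and everywhere subdifferentiable, so the constant is optimal.

(ii) Put $f=d^2(x,\cdot)/2h$, $g=d^2(y,\cdot)/2h$, $x^*=[h^{-1}\overrightarrow{xm}]$ and $y^*=[h^{-1}\overrightarrow{ym}]$. Then
$$\langle x^*,\overrightarrow{mz}\rangle=f(z)-f(m)-d^2(m,z)/2h,$$
so $x^*\in\partial f(m)$. Likewise $y^*\in\partial g(m)$. For $w^*=x^*+y^*$ we have
$$\langle w^*,\overrightarrow{ab}\rangle=d(a,b)\,\frac{2\ell_{ab}(m)-\ell_{ab}(x)-\ell_{ab}(y)}h,$$
so $x,y$ can be chosen with $\|w^*\|\ge2c$. By (2.1), $\langle w^*,\overrightarrow{mz}\rangle\ge0$ for all $z$. On the other hand, $\langle z^*,\overrightarrow{mz}\rangle$ decreases at rate $\|z^*\|$ along a line. Hence $\|w^*-z^*\|\ge\|z^*\|$. Adding this to $\|w^*-z^*\|\ge\|w^*\|-\|z^*\|$ proves (ii). □

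The next lemma expresses the defect in terms of the boundary. The *perimeter* of three points of $\partial_\infty X$ is the sum of their three Tits angles.

**Lemma 3.3.** *Let $X$ be a geodesically complete Hadamard space and $\delta=\delta(X)$.*

(i) *For all $o\in X$ and $x,y,z\ne o$,*
$$\tilde\angle_o(x,y)+\tilde\angle_o(y,z)+\tilde\angle_o(z,x)\le2\pi+\delta.\tag{3.1}$$

(ii) *The supremum of the perimeters of triples in $\partial_\infty X$ is $2\pi+\delta$.*

(iii) *One has $\angle_p(\xi,\eta)\ge\angle(\xi,\eta)-\delta$ for all $p\in X$ and $\xi,\eta\in\partial_\infty X$.*

*Proof.* (i) We may assume that $x,y,z$ are distinct. The angle of the triangle $xyz$ at $x$ is at most $\tilde\angle_x(o,y)+\tilde\angle_x(o,z)$, and similarly at $y$ and $z$. These six comparison angles add up to $3\pi$ minus the left side of (3.1). Their sum is at least $\pi-\delta$, which proves (i).

(ii) By (i) and (F2), every perimeter is at most $2\pi+\delta$. Given a triangle $pqr$, extend $[p,q]$ beyond $q$, $[q,r]$ beyond $r$, and $[r,p]$ beyond $p$, to rays ending at $\xi,\eta,\zeta$ respectively. Then
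$$\angle(\xi,\eta)\ge\angle_q(\xi,r)\ge\pi-\angle_q(p,r),$$
and similarly for the other pairs. So the perimeter is at least $3\pi$ minus the angle sum of $pqr$.

(iii) Extend $p\xi$ to a line with other end $\zeta$. Then $\angle(\xi,\zeta)=\pi$ and $\angle(\eta,\zeta)\ge\pi-\angle_p(\xi,\eta)$. Now apply (ii). □

**Lemma 3.4.** *Let $Y\prec X$ be Hadamard spaces, with $X$ geodesically complete. Then $\nu(Y)\le\nu(X)$, inequality (3.1) holds in $Y$ with $\delta=\delta(X)$, and triples in $\partial_\infty Y$ have perimeter at most $2\pi+\delta(X)$.*

*Proof.* Both (1.1) and (3.1) are scale invariant and continuous in the distances involved. By (2.1), a point whose distances to $x$ and $y$ are close to $d(x,y)/2$ is close to their midpoint. So both inequalities pass to $Y$. The last assertion follows from (F2). □

For $0<\rho\le\pi$, define
$$\Phi(\rho)=\max_{t\ge0}\frac{|1-e^{i\rho}|}{|t-e^{i\rho}|}=\begin{cases}\sec(\rho/2),&0<\rho\le\pi/2,\\ 2\sin(\rho/2),&\pi/2\le\rho\le\pi.\end{cases}$$
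This is an increasing bijection from $(0,\pi]$ onto $(1,2]$, and $\Phi(\rho)\ge2\sin(\rho/2)$. The following inequality is the central result.

**Theorem 3.5.** *If $X$ is a geodesically complete Hadamard space with $\delta(X)>0$, then $\nu(X)\ge\Phi(\delta(X))$.*

*Proof.* Write $\delta=\delta(X)$. Let $T$ be the set of triples $(A,B,C)$ with $A+B+C=2\pi+\delta$ such that
$$A=\angle(\eta,\zeta),\qquad B=\angle(\xi,\zeta),\qquad C=\angle(\xi,\eta)$$
for some geodesically complete Hadamard space $Y\prec X$ and some $\xi,\eta,\zeta\in\partial_\infty Y$. The set $T$ is invariant under permutations, and all entries lie in $[\delta,\pi]$.

*Step 1. The set $T$ is nonempty and closed. Each of its elements has a realization with a point $o\in Y$ such that all comparison angles at $o$ between two of the rays $o\xi,o\eta,o\zeta$ equal the corresponding Tits angle.*

Let $Y_n\prec X$ be geodesically complete Hadamard spaces with triples of ideal points whose Tits angles converge to $(A,B,C)$, where $A+B+C=2\pi+\delta$. Choose $o_n\in Y_n$ and consider the three rays from $o_n$ to these points. By (F2), there is $R_n$ such that the comparison angles between points of these rays beyond distance $R_n$ are within $1/n$ of the Tits angles. Divide the metric of $Y_n$ by $nR_n$ and take the ultralimit based at $o_n$. The three limit rays have constant comparison angles $A,B,C$. Together with Lemma 3.3(ii), this proves all assertions of Step 1.

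*Step 2. One has $(\delta,\pi,\pi)\in T$.*

Take $(A,B,C)\in T$ with $A<\pi$, realized as in Step 1. Let $x\in o\eta$ and $m\in o\zeta$ satisfy $d(o,x)=1$ and $d(o,m)=t>0$. By (F1), the triangle $oxm$ is flat. Its angles are $A$ at $o$, some $s$ at $m$, and $\pi-A-s$ at $x$. As $t$ varies, $s$ takes every value in $(0,\pi-A)$.

Extend $[x,m]$ beyond $m$ to a ray ending at $\zeta'$. Then
$$\angle_x(\eta,\zeta')\ge\pi-\angle_x(o,m)=A+s.$$
By (F3), $\angle_m(\xi,o)\le\pi-B$. Therefore
$$\angle_m(\xi,\zeta')\ge\pi-\angle_m(\xi,x)\ge\pi-\angle_m(\xi,o)-\angle_m(o,x)\ge B-s.$$
Thus the perimeter of $\xi,\eta,\zeta'$ is at least $2\pi+\delta$. By Lemma 3.4, equality holds throughout:
$$\angle(\eta,\zeta')=A+s,\qquad\angle(\xi,\zeta')=\angle_m(\xi,\zeta')=B-s.\tag{3.2}$$
So $(A+s,B-s,C)\in T$. Since $T$ is closed, $(\pi,A+B-\pi,C)\in T$. This last conclusion is trivially true when $A=\pi$. Applying it again, to $(C,A+B-\pi,\pi)$, gives $(\pi,\delta,\pi)\in T$.

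*Step 3. The estimate.*

Realize $(A,B,C)=(\delta,\pi,\pi)$ in a space $Y$ as in Step 1. Then $o\xi\cup o\eta$ and $o\xi\cup o\zeta$ are lines. Let $a\in o\xi$ and $x\in o\eta$ be at distance one from $o$.

If $\delta=\pi$, let $y\in o\zeta$ be at distance one from $o$. Then $o$ is the midpoint of $[x,y]$, and $\ell_{ao}$ takes the values $2,1,2$ at $x,o,y$. Hence $\nu(X)\ge\nu(Y)\geq2$.

Suppose that $\delta<\pi$. Fix $t>0$, and take $m,s,\zeta'$ as in Step 2. Let $y\in m\zeta'$ be the point for which $m$ is the midpoint of $[x,y]$. Then $h=d(x,m)=|t-e^{i\delta}|$.

By (3.2) and (F3), the rays $m\xi$ and $m\zeta'$ bound a convex flat sector $S$ of angle $\pi-s$. The ray $m\xi$ contains $o$ and $a$. Identify $S$ with a sector in the closed upper half of the complex plane, so that
$$a=-1,\qquad o=0,\qquad m=t.$$
The Euclidean triangle with vertices $0,t,e^{-i\delta}$ is congruent to $omx$ and has angle $s$ at $t$. It follows that $y=2t-e^{-i\delta}$.

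Let $v$ be the unit vector in the direction of $1-e^{-i\delta}$. Its imaginary part is positive, so $b=a+\varepsilon v$ lies in $S$ for small $\varepsilon>0$. With a dot denoting the Euclidean inner product,
$$\ell_{ab}(m)=v\cdot(m-a),\qquad\ell_{ab}(y)=v\cdot(y-a).$$
The segment $[a,x]$ has length two and passes through $o$. By (F1), as $\varepsilon\to0$,
$$\ell_{ab}(x)\longrightarrow2\cos\angle_a(b,o)=v\cdot(1-a).$$
Consequently
$$\ell_{ab}(x)+\ell_{ab}(y)-2\ell_{ab}(m)\longrightarrow v\cdot(1+y-2t)=|1-e^{i\delta}|.$$
Hence $\nu(X)\ge\nu(Y)\ge|1-e^{i\delta}|/|t-e^{i\delta}|$ for every $t>0$. Taking the supremum over $t$ completes the proof. □

The inequality is attained for every value of the defect. Let $C_\rho$ be the Euclidean cone over a circle of length $2\pi+\rho$. It is a geodesically complete Hadamard space.

**Theorem 3.6.** *For $0<\rho\le\pi$, one has $\delta(C_\rho)=\rho$ and $\nu(C_\rho)=\Phi(\rho)$.*

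*Proof.* The boundary of $C_\rho$ is the circle with distances truncated at $\pi$. Its triples have perimeter at most $2\pi+\rho$, with equality for three equally spaced points. So $\delta(C_\rho)=\rho$ by Lemma 3.3(ii). It remains to prove $\nu(C_\rho)\le\Phi(\rho)$, and we may assume $\rho<\pi$.

Let $o$ be the vertex, and let $\gamma$ parametrize $[a,b]$ by arc length. The first variation formula [3, II.3.6] gives
$$\ell_{ab}(z)=\frac{d(a,b)}2+\frac1{d(a,b)}\int_0^{d(a,b)}\gamma'(s)\cdot\log_{\gamma(s)}z\;ds.$$
Here, for $p\neq o$, $\log_pz$ is the vector of length $d(p,z)$ in the tangent plane at $p$ which points along $[p,z]$. It therefore suffices to prove, for $L=\log_p$ and $p\neq o$, that
$$D:=Lx+Ly-2Lm\quad\text{satisfies}\quad|D|\le\Phi(\rho)h.$$

Choose polar coordinates $(r,\theta)$, with $\theta$ taken modulo $2\pi+\rho$, in which $p$ has angle $-\pi$. Up to a Euclidean motion,
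$$L(r,\theta)=re^{i(\theta-\mu(\theta))}\qquad(-2\pi\le\theta\le2\pi+\rho),$$
where $\mu(\theta)$ is the point of $[0,\rho]$ nearest to $\theta$. Thus $L$ collapses a sector of angle $\rho$ to a ray.

Suppose first that $o\in[x,y]$, say $m\in[o,x]$. Then $D=(h-d(o,m))(u+u')$, where $u,u'$ are the unit directions of the images of the two rays containing $[x,y]$. The angle between $u$ and $u'$ is at least $\pi-\rho$. So $|D|\le2h\sin(\rho/2)\le\Phi(\rho)h$.

Otherwise, $[x,y]$ sweeps an angle less than $\pi$ about $o$. If it is radial, then $D=0$. If not, develop it into $\mathbb C$ so that $o=0$, $m>0$, $x=m+w$ and $y=m-w$, with $|w|=h$ and $\operatorname{Im}w>0$. Up to a rotation,
$$D=xe^{-i\alpha}+ye^{i\beta}-2m,\qquad0\le\alpha\le\arg x,\quad0\le\beta\le-\arg y,\quad\alpha+\beta\le\rho,$$
where $\alpha,\beta$ are the increments of $\mu$ along the two halves of the segment.

We bound $|D|$ under these constraints alone. If $\alpha=\beta=0$, then $D=0$. Otherwise fix $w,\alpha,\beta$ and vary $m\ge0$. Both $\arg x$ and $-\arg y$ decrease to zero, so the admissible values of $m$ form an interval $[0,m_1]$. Since $|D|$ is convex in $m$, only the endpoints need to be checked.

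At $m=0$, we have $|D|=h|e^{-i\alpha}-e^{i\beta}|\le2h\sin(\rho/2)\le\Phi(\rho)h$.

At $m=m_1$, we may assume by symmetry that $-\arg y=\beta$, and by scaling that $y=e^{-i\beta}$. Then $\beta>0$, $h=|m-e^{i\beta}|$ and $D=xe^{-i\alpha}-(2m-1)$. If $2m\ge1$, then rotating $x$ towards the positive real axis brings it closer to $2m-1$. Hence
$$|D|\le|x-(2m-1)|=|1-e^{i\beta}|\le\Phi(\beta)h\le\Phi(\rho)h.$$
If $2m<1$, put $k=|1-e^{i\rho}|$ and $q=|1-e^{i\beta}|\le k$. From
$$D=(1-2m)\big(1-e^{-i(\alpha+\beta)}\big)+2me^{-i\alpha}\big(1-e^{-i\beta}\big)$$
we get $|D|^2\le(1-2m)k^2+2mq^2$. Also $h^2=(1-m)^2+mq^2$. So it suffices to prove
$$(1-2m)k^2+2mq^2\le\Phi(\rho)^2\big((1-m)^2+mq^2\big).$$
Both sides are affine in $q^2\in[0,k^2]$. At $q=0$ the inequality follows from $k\le\Phi(\rho)$. At $q=k$ it reads $k\le\Phi(\rho)|m-e^{i\rho}|$, which holds by the definition of $\Phi$. □

We can now answer the question raised in the introduction.

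**Theorem 3.7 (Gap).** *A geodesically complete Hadamard space $X$ with $\nu(X)\le1$ is isometric to a Hilbert space. The set of values of $\nu$ on geodesically complete Hadamard spaces is exactly $\{0\}\cup(1,2]$.*

*Proof.* Since $\Phi>1$, Theorem 3.5 gives $\delta(X)=0$. So every triangle has angle sum $\pi$, and its angles equal its comparison angles. By (F1), $X$ is flat, and hence isometric to a Hilbert space. Theorem 3.6 supplies every value in $(1,2]$. □

Combining Theorems 3.2, 3.6 and 3.7 gives the following.

**Corollary 3.8.** *Let $X$ be a non-flat, geodesically complete Hadamard space. Then some 1-Lipschitz function $f$ with everywhere nonempty subdifferential satisfies*
$$f(m)>\tfrac12f(x)+\tfrac12f(y)+\tfrac14d(x,y)$$
*for some $x,y$ with midpoint $m$. The constant $\frac14$ is the largest one valid for all such $X$. Moreover, there are two convex functions on $X$ with subgradients of norm one at a common point whose sum is at distance greater than $\frac12$ from $X^*$.*

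**Remark 3.9.** Geodesic completeness cannot be omitted. Let $B_r$ be a closed ball of radius $r\le1$ in the hyperbolic plane. Since $d^2$ is smooth, the second derivatives of all $\ell_{ab}$ along unit speed geodesics in $B_r$ are bounded by an absolute constant $M$. Hence $0<\nu(B_r)\le Mr$.

We turn to the second threshold. By Theorem 3.5, $\nu(X)<2$ implies $\delta(X)<\pi$ for geodesically complete $X$. Call a metric space *wide* if it has a bounded subset which is not totally bounded. The next lemma produces Euclidean factors in wide spaces.

**Lemma 3.10.** *Let $X$ be a geodesically complete Hadamard space with $\delta(X)<\pi$, and let $Z\prec X$ be a wide Hadamard space. Then $\mathbb R\times Z'\prec Z$ for some wide Hadamard space $Z'$.*

*Proof.* It suffices to find a Hadamard space $W\prec Z$ containing pairwise parallel lines whose union is wide. Indeed, by (F4) these lines lie in a product $\mathbb R\times Z'$, and $Z'$ is then wide.

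We use the following consequence of the theorems of Ramsey and Arzelà–Ascoli. Given uniformly bounded, uniformly Lipschitz functions $D_{ij}$, $i<j$, on a compact interval, one can pass to a subsequence of the indices along which $D_{ij}$ converges uniformly as $i\to\infty$, $j>i$.

Take a bounded sequence $o,x_1,x_2,\dots$ in $Z$ with mutual distances bounded away from zero. Let $\gamma_i:[0,1]\to Z$ parametrize $[o,x_i]$ at constant speed. After passing to a subsequence, the lengths converge and $d(\gamma_i(t),\gamma_j(t))$ converges to a function $D(t)$. Replace $Z$ by its ultrapower and $\gamma_i$ by the ultralimit of $(\gamma_{n+i})_n$. The segments now have equal lengths, and
$$d(\gamma_i(t),\gamma_j(t))=D(t)\qquad(i\ne j).$$
The function $D$ is convex, $D(0)=0$ and $D(1)>0$. Discard the common initial part of the segments, rename their starting point $o$, and parametrize by arc length. Then $D(t)>0$ for $t>0$. Any two of the segments make the same angle $\alpha$ at $o$, where $2\sin(\alpha/2)=\lim_{t\to0}D(t)/t$.

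Suppose that $\alpha=0$. Take $t_n\downarrow0$, divide the metric by $D(t_n)$, and form the ultralimit $W$ based at $\gamma_1(t_n)$. Since $t_n/D(t_n)\to\infty$, the curves $s\mapsto\gamma_i(t_n+sD(t_n))$ converge to lines $\sigma_i$. By convexity, the Lipschitz constant of $D$ on $[0,2t_n]$ is at most $D(3t_n)/t_n$, which tends to zero. Thus $d(\sigma_i(s),\sigma_j(s))=1$ for all $s$ and $i\ne j$, as required.

Suppose that $\alpha>0$. By Lemma 3.4, $3\alpha\le2\pi+\delta(X)$, so $\alpha<\pi$. In the completed space of directions $\Sigma$ at $o$, join the direction of $\gamma_1$ to the directions of the other $\gamma_i$ by geodesics $u_i:[0,\alpha]\to\Sigma$. Along a subsequence, $d(u_i(t),u_j(t))$ converges to a continuous function $E(t)$ with $E(0)=0$ and $E(\alpha)=\alpha$.

For each large $n$, the function $E$ takes the value $1/n$. So $\Sigma$ contains points $w_{n,1},w_{n,2},\dots$ with mutual distances in $[1/(2n),2/n]$. Regard them as points of the unit sphere of the tangent cone. Multiply the metric of the cone by $n$, and form the ultralimit $W$ based at $w_{n,1}$. The rays from the vertex through $w_{n,i}$ converge to lines $\sigma_i$ for which $d(\sigma_i(s),\sigma_j(s))$, $i\ne j$, is a constant in $[1/2,2]$. This completes the proof. □

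**Lemma 3.11.** *Let $X$ be a geodesically complete Hadamard space with $\delta(X)<\pi$, and suppose that $\partial_\infty X$ is not totally bounded in the Tits angle. Put $\theta=(\pi-\delta(X))/2$. In every finite partition of $\partial_\infty X$, some part contains points $\xi,\eta$ such that $\angle_p(\xi,\eta)>\theta$ for all $p\in X$.*

*Proof.* By (F2), the ultralimit of the spaces $(X,d/n)$ at a fixed base point is wide. Repeated use of Lemma 3.10 gives $\mathbb R^N\prec X$ for every $N$.

Let the parts be $P_1,\dots,P_N$. Choose a finite $\theta/4$-net $F$ in the unit sphere $\mathbb S^{N-1}$, with its angular metric $d_{\mathbb S}$. There are points $o$ and $x_u$, $u\in F$, in $X$ with $\tilde\angle_o(x_u,x_v)>d_{\mathbb S}(u,v)-\theta/2$. Extend $[o,x_u]$ to a ray ending at $\xi_u$.

The closed $\theta/4$-neighborhoods of the $N$ sets $\{u:\xi_u\in P_k\}$ cover $\mathbb S^{N-1}$. By the Lusternik–Schnirelmann–Borsuk theorem, one of them contains two antipodal points. So some part contains $\xi_u,\xi_v$ with $d_{\mathbb S}(u,v)\ge\pi-\theta/2$. By (F2),
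$$\angle(\xi_u,\xi_v)>\pi-\theta=\delta(X)+\theta.$$
Lemma 3.3(iii) finishes the proof. □

**Theorem 3.12.** *Let $X$ be a separable, geodesically complete Hadamard space. Suppose that $\nu(X)<2$ or, more generally, that the angle sums of triangles in $X$ are bounded away from zero. Then $X$ is homeomorphic to $\mathbb R^n$ for some $n$, or to $\ell^2$.*

*Proof.* Under either assumption, $\delta(X)<\pi$. We distinguish two cases.

*Case 1: $\partial_\infty X$ is totally bounded, and hence compact.* Every point lies on a ray from a fixed point $p$. By (F2), the points at distance $t$ from $p$ on $p\xi$ and $p\eta$ are at most $t\angle(\xi,\eta)$ apart. So bounded sets are totally bounded, and $X$ is proper.

A branch point of an isometrically embedded tree would make the left side of (3.1) equal to $3\pi$. By (T1), $X$ is therefore a topological manifold, of dimension $n$ say. If $n\le4$, apply (T3).

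Let $n\ge5$. By Lemma 3.3(ii), $\partial_\infty X$ has no three points at mutual distances $\pi$. By (T1) and (T2), it is a sphere of dimension $n-1$, and large metric spheres in $X$ are simply connected. The complement of an open ball deformation retracts along geodesics onto its boundary sphere. So $X$ is simply connected at infinity, and (T3) applies.

*Case 2: $\partial_\infty X$ is not totally bounded.* We verify the condition in (T4) by pushing each compact set away from the preceding ones. This is a standard device; compare [5].

Given an open cover $\mathcal U$, put
$$r(x)=\tfrac12\min\Big\{1,\ \sup_{U\in\mathcal U}d(x,X\setminus U)\Big\}.$$
The function $r$ is positive and 1-Lipschitz, and the closed ball of radius $r(x)$ about $x$ lies in a member of $\mathcal U$. For $\xi\in\partial_\infty X$, let $G_\xi(x)$ be the point of $x\xi$ at distance $r(x)$ from $x$. The distance between asymptotic rays is nonincreasing, so $G_\xi$ is 2-Lipschitz. It is also $\mathcal U$-close to the identity. Put $c=\frac12\sin(\theta/2)$, with $\theta$ as in Lemma 3.11.

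We claim that, for all nonempty compact sets $A,K\subset X$, there is $\xi$ with
$$d(G_\xi(x),K)\ge c\,r(x)\qquad(x\in A).\tag{3.3}$$
If not, choose for each $\xi$ points $x_\xi\in A$ and $z_\xi\in K$ with $d(G_\xi(x_\xi),z_\xi)<c\,r(x_\xi)$. Fix $\varepsilon>0$ with $2\varepsilon<c\min_Ar$. By compactness, $\partial_\infty X$ has a finite partition such that $x_\xi$ and $z_\xi$ vary by less than $\varepsilon$ on each part. Take $\xi,\eta$ from Lemma 3.11 and put $x=x_\xi$. By (F1),
$$d(G_\xi(x),G_\eta(x))\ge2r(x)\sin(\theta/2)=4c\,r(x).$$
On the other hand, passing through $z_\xi$, $z_\eta$ and $G_\eta(x_\eta)$ gives
$$d(G_\xi(x),G_\eta(x))\le c\,r(x)+\varepsilon+c\,(r(x)+\varepsilon)+2\varepsilon\le2c\,r(x)+4\varepsilon.$$
This contradicts the choice of $\varepsilon$, and the claim is proved.

Now let continuous maps $f_n:Q\to X$ be given. Put $g_1=f_1$. Inductively, put $g_n=G_{\xi_n}\circ f_n$, where $\xi_n$ satisfies (3.3) for $A=f_n(Q)$ and $K=\bigcup_{k<n}g_k(Q)$. Since $r(G_\xi(x))\le2r(x)$, we obtain
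$$d(z,z')\ge c\,r(z)/2\qquad(z\in g_n(Q),\ z'\in g_k(Q),\ k<n).$$
If such $z,z'$ both lay in the open ball of radius $c\,r(p)/8$ about a point $p$, then $r(z)\ge r(p)/2$, and hence $d(z,z')\ge c\,r(p)/4$. This is impossible. So each of these balls meets at most one $g_n(Q)$. By (T4), $X$ is homeomorphic to $\ell^2$. □

The following examples illustrate the two thresholds.

1. Three rays glued at their endpoints form a separable, geodesically complete Hadamard space with $\delta=\pi$ and $\nu=2$. It is not homeomorphic to a Hilbert space, so the threshold in Theorem 3.12 is sharp.

2. The hyperbolic plane has $\delta=\pi$, and hence $\nu=2$. So the converse of Theorem 3.12 fails.

3. The nonlinearity constant of a finite or countable $\ell^2$-product is the supremum of the constants of its factors. One inequality holds because the factors embed isometrically. The other follows by summing (1.1) over the factors and applying the Cauchy–Schwarz inequality. Thus, for $0<\rho<\pi$, the $\ell^2$-product of countably many copies of $C_\rho$ has $\nu=\Phi(\rho)<2$. It satisfies the hypotheses of Theorem 3.12 and is neither flat nor locally compact.

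Two questions are left open. We do not know whether separability can be removed from Theorem 3.12, or whether the homeomorphism in that theorem can always be chosen bi-Lipschitz.

## References

[1] B. Ahmadi Kakavandi and M. Amini, Duality and subdifferential for convex functions on complete CAT(0) metric spaces, *Nonlinear Anal.* **73** (2010), 3450–3455.

[2] I. D. Berg and I. G. Nikolaev, Quasilinearization and curvature of Aleksandrov spaces, *Geom. Dedicata* **133** (2008), 195–218.

[3] M. R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer-Verlag, Berlin, 1999.

[4] N. Cavallucci and A. Sambusetti, CAT(0) spaces quasi-isometric to Euclidean spaces, arXiv:2603.23768.

[5] T. Dobrowolski and H. Toruńczyk, Separable complete ANR's admitting a group structure are Hilbert manifolds, *Topology Appl.* **12** (1981), 229–235.

[6] R. C. James, Uniformly non-square Banach spaces, *Ann. of Math.* **80** (1964), 542–550.

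[7] L. Kramer, On the local structure and the homology of CAT(κ) spaces and Euclidean buildings, *Adv. Geom.* **11** (2011), 347–369.

[8] E. Luft, On contractible open topological manifolds, *Invent. Math.* **4** (1967), 192–201.

[9] J. Lurie, *Notes on the Theory of Hadamard Spaces*, Harvard University.

[10] A. Lytchak and K. Nagano, Topological regularity of spaces with an upper curvature bound, *J. Eur. Math. Soc.* **24** (2022), 137–165; arXiv:1809.06183.

[11] A. Lytchak, K. Nagano and S. Stadler, CAT(0) 4-manifolds are Euclidean, *Geom. Topol.* **28** (2024); arXiv:2109.09438.

[12] A. Lytchak and V. Schroeder, Affine functions on CAT(κ)-spaces, *Math. Z.* **255** (2007), 231–244.

[13] M. Movahedi, D. Behmardi and M. Soleimani-damaneh, On subdifferential in Hadamard spaces, *Bull. Iranian Math. Soc.* **42** (2016), 707–717.

[14] K. Nagano, Asymptotic topological regularity of CAT(0) spaces, *Ann. Global Anal. Geom.* **61** (2022), 427–457; arXiv:2104.01330.

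[15] K. Nagano, Asymptotic geometric regularity of CAT(0) spaces, arXiv:2602.20533.

[16] J. Stallings, The piecewise-linear structure of Euclidean space, *Proc. Cambridge Philos. Soc.* **58** (1962), 481–488.

[17] H. Toruńczyk, Characterizing Hilbert space topology, *Fund. Math.* **111** (1981), 247–262; correction, *Fund. Math.* **125** (1985), 89–93.
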